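\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{coro}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\kl}{k_{m_1}}
\newcommand{\ku}{k_{m_2}}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Exact Conditions for Strict Feasibility of Time-Varying State and Input Constraints in Euler--Lagrange Systems with Norm-Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when time-varying position, velocity and torque constraints can be enforced on a fully actuated Euler--Lagrange (E--L) system that is known only through norm bounds. The inertia lies between two known levels and varies at a bounded rate, and all other forces are bounded by a quadratic function of the speed. For bounded Lipschitz envelopes, we prove that the constraints can be met with a positive margin, independent of the inertia rate bound, if and only if one of an explicit family of second-order cone programs is feasible. The actuator need not dominate the uncertainty at all times. A solution, computed offline, yields a saturated controller that uses no model and no online optimization. If the reference is eventually admissible with a margin, finite programs suffice and the tracking error can be made to converge to zero. If the torque envelope is nonincreasing, the test reduces to a convex problem for one curve. These results replace the sufficient condition of Ghosh and Bhasin by conditions that are also necessary for the norm-bounded class.
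\end{abstract}

\section{Introduction}
\subsection{Motivation}
The limits on the position, speed and torque of a robot often change during a task. A tight position envelope calls for hard braking, while a low torque limit may forbid it. Since the inertia and the loads are uncertain, the compatibility of such limits has to be decided for a whole class of plants. For safety-critical operation, this decision should be made before the robot moves.

\subsection{State of the Art: Sufficient Feasibility Conditions}
Barrier Lyapunov functions enforce time-varying state constraints when enough input is available \cite{tee,gupta}. Under saturation, many funnel and prescribed performance designs widen the envelope \cite{berger,ni,gkesoulis} or alter the reference \cite{fotiadis}. If neither is permitted, a feasibility condition is required. Sufficient conditions are known for linear multivariable systems of relative degree one \cite{hopfe}, scalar systems of relative degree two \cite{hackl}, and unknown E--L systems \cite{das}.

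Ghosh and Bhasin \cite{gb} allow both the state and the input envelopes of an E--L system to vary with time. Their main theorem asserts constraint satisfaction under a pointwise inequality, called C1, formed from norm bounds on the dynamics. More recently, Dong, Guo and Berger \cite{dong} obtained sufficient conditions under which a radial feedback survives a temporary loss of actuation.

\subsection{What if a sufficient condition fails?}
A failed test does not tell the designer whether to change the controller or the hardware. Condition C1 fixes a linear filtered error in advance, and it charges the actuator for the worst case of every term at every instant. It thus rejects tasks that only need a better braking profile. Like any pointwise torque balance, it also rejects tasks in which the actuator is briefly overpowered and then recovers. In the latter situation no single trajectory can be followed by all plants, so planning one better trajectory does not resolve the question.

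\subsection{State of the Art: Exact Feasibility Conditions}
The closest exact result known to us is \cite[Proposition~3]{dong}, which gives the minimal input for a scalar system with constant limits and a constant force bound. Differential game theory characterizes robust safety in general, through stable bridges or Hamilton--Jacobi equations \cite{ks,mitchell}. An unknown inertia matrix, however, multiplies the input and destroys the saddle point of the pointwise game (Remark~\ref{rem:isaacs}). The game then depends on whether the controller sees the current inertia. We show that, for any finite bound on the inertia rate, a controller that never sees it loses an arbitrarily small amount of margin.

Several of our tools are classical. Control with a guide and extremal aiming are due to Krasovskii and Subbotin \cite{ks}. Subtracting the disturbance set from the input set goes back to Pontryagin \cite{pontryagin}, and convex programs on scenario trees appear in min--max predictive control \cite{scokaert}. The boundary-layer feedback follows \cite{corless,slotine}. Planned curves are combined with funnel feedback in \cite{kdf}, and shrinking funnels give asymptotic tracking in \cite{lee}.

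\subsection{Contribution}
For the class of Section~\ref{sec:problem} and bounded Lipschitz envelopes (Assumption~\ref{as:data}), we prove the following.
\begin{enumerate}
\item A convex condition, C2, is necessary and sufficient for meeting the constraints with a positive margin that is uniform in the inertia rate bound (Theorem~\ref{th:main}). Necessity holds against all deterministic causal controllers. Sufficiency is achieved by an optimization-free controller with continuous torque.
\item If the torque envelope is nonincreasing, or uniformly exceeds the force bound on the safe set, C2 reduces to the existence of one curve. The condition is then exact for each fixed rate bound (Theorem~\ref{th:single}).
\item If the reference is eventually admissible with a margin, a finite program of explicit depth suffices, and exponential tracking is obtained under persistent disturbances (Corollary~\ref{co:finite}). The convergence result of \cite{gb} assumes that saturation ceases and that there is no disturbance.
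\item We derive a pointwise test that is weaker than C1, read as in Remark~\ref{rem:c1}, and an exact scalar test for braking with a recovering actuator in any dimension (Corollaries~\ref{co:c1} and~\ref{co:brake}).
\end{enumerate}
Sufficiency covers the plants of \cite{gb} with locally Lipschitz dynamics. Necessity refers to the whole norm-bounded class. A controller that exploits further structure, such as a particular regressor, may succeed on a smaller class when C2 fails.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm. We write $[a]_\pm=\max\{\pm a,0\}$ and $\sat(x)=x/\max\{1,\|x\|\}$. A \emph{curve} is a $C^1$ function with values in $\R^n$ whose derivative is locally Lipschitz. Relations involving inputs or accelerations hold almost everywhere.

\section{Problem Formulation}\label{sec:problem}
Consider the system
\begin{equation}\label{plant}
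M(t,q)\ddot q+f(t,q,\dot q)=\tau,\qquad (q,\dot q)(0)=x_0,
\end{equation}
where $q,\dot q\in\R^n$ are measured and $M,f$ are unknown. The force $f$ is measurable in $t$ and locally Lipschitz in $(q,\dot q)$, locally uniformly in $t$. Given a reference curve $q_d$, let $e=q-q_d$. All envelopes below are continuous and positive.

\smallskip
\noindent\textbf{State constraints:} We require $h(t,q,\dot q)<0$ for all $t\ge0$, where
\begin{align}
h(t,q,v)\triangleq\max\big\{&\|q\|-\phi_q,\ \|v\|-\phi_{\dot q},\nonumber\\
&\|q-q_d\|-\phi_e,\ \|v-\dot q_d\|-\phi_{\dot e}\big\}.
\end{align}
The function $h$ is convex in $(q,v)$. It changes by at most $\delta$ when $q$ and $v$ each move by at most $\delta$.

\smallskip
\noindent\textbf{Input constraint:} We require $\|\tau(t)\|\le\phi_\tau(t)$ for $t\ge0$.

\smallskip
Fix constants $0<\kl\le\ku$ and $k_0,k_{f_2},k_v\ge0$. For $k_d\ge0$, the class $\cP(k_d)$ consists of all plants \eqref{plant} with the following properties.

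\begin{property}\label{pr:M}
$M$ is symmetric, $\kl I\preceq M\preceq\ku I$, and
\[
\|M(t,q)-M(t',q')\|\le k_d\big(|t-t'|+\|q-q'\|\big).
\]
\end{property}

\begin{property}\label{pr:f}
$\|f(t,q,v)\|\le\beta(\|v\|)$, where
\[
\beta(s)\triangleq k_0+k_{f_2}s+k_vs^2.
\]
\end{property}

\begin{remark}
In \cite{gb}, $M=M(q)$ and $f=V_m\dot q+G_r+F_d-d$, with $\|V_m\|\le k_v\|\dot q\|$, $\|G_r\|\le k_g$, $\|F_d\|\le k_{f_1}+k_{f_2}\|\dot q\|$ and $\|d\|\le\bar d$. Skew symmetry of $\dot M-2V_m$ gives $\dot M=V_m+V_m^\top$. Those plants therefore belong to $\cP(2k_v)$, with $k_0=k_g+k_{f_1}+\bar d$. Linear parametrization is not used here.
\end{remark}

\begin{definition}\label{def:feas}
A \emph{controller} for $\cP(k_d)$ assigns to each plant of the class a solution $(q,\tau)$ of \eqref{plant} on $[0,\infty)$, causally: plants that coincide for $t<t'$ receive the same $q$ on $[0,t']$. It has \emph{margin} $\eps>0$ if all these solutions satisfy
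\[
h(t,q,\dot q)\le-\eps,\qquad\|\tau\|\le\phi_\tau-\eps\qquad\forall t\ge0.
\]
The constraints are \emph{strictly feasible} if there is $\eps>0$ such that, for every $k_d$, the class $\cP(k_d)$ has a controller with margin $\eps$.
\end{definition}

This definition includes every well-posed deterministic adaptive, switching or predictive law. It even allows a controller to know the past and present values of $M$ and $f$.

\begin{assumption}\label{as:data}
The five envelopes are bounded, bounded away from zero and Lipschitz. The functions $q_d$ and $\dot q_d$ are Lipschitz.
\end{assumption}

\section{Proposed Methodology}
\subsection{Constraint Transformation}
We first replace the uncertain dynamics by a scalar function. Define the torque surplus and the net acceleration by
\begin{align}
c(t,s)&\triangleq\phi_\tau(t)-\beta(s),\\
\rho_\eps(t,s)&\triangleq\min\Big\{\frac{c(t,s)-\eps}{\kl},\ \frac{c(t,s)-\eps}{\ku}\Big\}.
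\end{align}
Thus a surplus is divided by the largest inertia, and a deficit by the smallest. The function $\rho_\eps(t,s)$ is nonincreasing in $s\ge0$, and $v\mapsto\rho_\eps(t,\|v\|)$ is concave. Moreover,
\begin{align}
&\ku[\rho_\eps]_+-\kl[\rho_\eps]_-=c-\eps,\label{split}\\
&\rho_{\eps'}-\rho_\eps\ge(\eps-\eps')/\ku\qquad(\eps'\le\eps).\label{gain}
\end{align}

Under Assumption~\ref{as:data}, set
\[
\bar v=1+\sup\phi_{\dot q},\qquad A=\bar v+\frac{\sup\phi_\tau+\beta(\bar v)}{\kl}.
\]
Choose $L\ge\max\{1,\ku\}$ such that $h$ and $\phi_\tau$ are $L$-Lipschitz in $t$, and $\beta$ is $L$-Lipschitz on $[0,\bar v]$. For $0<\eps\le\eps_0\triangleq\min\{1,\inf\phi_\tau\}$, define
\begin{equation}\label{const}
\begin{gathered}
\sigma=\frac{\eps}{64L},\qquad\Delta=\frac{\sigma^2}{10A^2},\qquad t_k=k\Delta,\\
R_k=\big[\rho_\eps(t_k,\phi_{\dot q}(t_k))\big]_-.
\end{gathered}
\end{equation}
Let $\cW$ be a finite set of unit vectors that comes within $\sigma/A$ of every unit vector. These choices give
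\begin{equation}\label{small}
\Delta+3A\Delta\le4A\Delta\le\sigma\le\frac1{64},\qquad\frac{\eps}{4\ku}\ge16\sigma.
\end{equation}
Also, $|\rho_{\eps'}(t,s)|\le A-1$ for $0\le\eps'\le\eps$ and $0\le s\le\bar v$.

\begin{definition}[Program $\mathrm S(\eps)$]
For every $k\ge0$ and every word $(w_0,\dots,w_k)\in\cW^{k+1}$, find a vector $a_k=a_k(w_0,\dots,w_k)\in\R^n$ such that the nodes given by $(p_0,v_0)=x_0$ and
\begin{equation}\label{nodes}
p_{k+1}=p_k+\Delta v_k+\tfrac12\Delta^2a_k,\quad v_{k+1}=v_k+\Delta a_k
\end{equation}
satisfy, along every word,
\begin{align}
h(t_k,p_k,v_k)&\le-\eps,\label{S1}\\
\|a_k-R_kw_k\|&\le R_k+\rho_\eps(t_k,\|v_k\|).\label{S2}
\end{align}
\end{definition}

In \eqref{S2}, an opponent applies a push of size $R_k$ and the designer replies with a push of size at most $R_k+\rho_\eps$. The offset $R_k$ makes the constraint meaningful for both signs of $\rho_\eps$. It does not depend on the unknowns, so \eqref{S1}--\eqref{S2} are convex and can be written as second-order cone constraints.

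A solution and a sequence $(w_k)$ define a \emph{guide}: the curve $z$ that starts at $x_0$ and has $\ddot z=a_k$ on $[t_k,t_{k+1})$. Then $(z,\dot z)(t_k)=(p_k,v_k)$, and \eqref{S1}--\eqref{S2} imply
\begin{equation}\label{guide0}
\|\ddot z\|\le3A-3,\qquad w_k^\top\ddot z\ge-\rho_\eps(t_k,\|v_k\|)
\end{equation}
on $[t_k,t_{k+1})$.

\subsection{Error Dynamics}
One estimate serves for both sufficiency and necessity. A \emph{width} is a positive, nonincreasing $C^2$ function $\chi$. With it we associate
\[
\alpha=1-\dot\chi/\chi\ge1,\qquad\Lambda=(\alpha^2+|\dot\alpha|)\chi.
\]
A constant width has $\alpha=1$ and $\Lambda=\chi$.

\begin{lemma}\label{le:layer}
(a) Let $\xi$ be a curve on $[0,t^*]$ with $\xi(0)=\dot\xi(0)=0$, and let $r=\dot\xi+\alpha\xi$. Let $N(t)$ be symmetric and Lipschitz, with $0\prec n_1I\preceq N\preceq n_2I$. Suppose that
\begin{equation}\label{inward}
r^\top N\ddot\xi\le-(6n_2+\|\dot N\|)\Lambda\|r\|
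\end{equation}
wherever $\|r\|>\sqrt{n_1/n_2}\,\chi$. Then $\|\xi\|,\|\dot\xi\|\le2\Lambda$ on $[0,t^*]$.

(b) For every continuous $\eta:[0,\infty)\to(0,\infty)$, there is a width with $\Lambda\le\eta$.
\end{lemma}

\begin{proof}
(a) We have
\begin{equation}\label{filter}
\frac{d}{dt}\frac{\xi}{\chi}=-\frac{\xi}{\chi}+\frac r\chi.
\end{equation}
Consider any initial interval on which $\|r\|\le2\chi$. On it, \eqref{filter} gives $\|\xi\|\le2\chi$, and hence $\|\dot\xi\|\le4\alpha\chi$. The function $V=r^\top Nr/(n_1\chi^2)$ satisfies
\begin{align*}
\tfrac12n_1\chi^2\dot V={}&r^\top N\ddot\xi+r^\top N(\alpha\dot\xi+\dot\alpha\xi)\\
&+\tfrac12r^\top\dot Nr+(\alpha-1)r^\top Nr\\
\le{}&r^\top N\ddot\xi+(4n_2+\|\dot N\|+2n_2)\Lambda\|r\|.
\end{align*}
Where $V>1$, \eqref{inward} applies and $\dot V\le0$. Since $V$ is absolutely continuous and $V(0)=0$, we obtain $V\le1$, so $\|r\|\le\chi$. Thus $\|r\|$ never reaches $2\chi$, and $\|r\|\le\chi$ on $[0,t^*]$. By \eqref{filter}, $\|\xi\|\le\chi$ and $\|\dot\xi\|\le(1+\alpha)\chi\le2\Lambda$.

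(b) Put $b(t)=\min_{0\le u\le t}\sqrt{\eta(u)/13}$ and
\[
g(t)=\int_t^\infty(u-t)\exp(-u)\,b(u)\,du.
\]
Then $g$ is positive, decreasing and $C^2$, and $g,|\dot g|,|\ddot g|\le b$. For $\chi=g^2$,
\[
\Lambda\le(g-2\dot g)^2+2g|\ddot g|+2\dot g^2\le13b^2\le\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Sampled aiming]\label{le:aim}
Let $\xi$ be a curve on $[0,t^*]$ with $\xi(0)=\dot\xi(0)=0$, $\|\dot\xi\|\le3\sigma$ and $\|\ddot\xi\|\le4A$. Put $r=\dot\xi+\xi$. Let $u_k$ be a unit vector that lies within $\sigma/A$ of $r(t_k)/\|r(t_k)\|$ whenever $r(t_k)\ne0$. If
\[
u_k^\top\ddot\xi\le-14\sigma\quad\text{on }[t_k,t_{k+1})\cap[0,t^*]
\]
for all $k$, then $\|\xi\|,\|\dot\xi\|\le2\sigma$ on $[0,t^*]$.
\end{lemma}

\begin{proof}
Let $t\in[t_k,t_{k+1})$ and $\|r(t)\|>\sigma$. Since $\|\dot r\|\le5A$, we have $\|r(t)-r(t_k)\|\le\sigma^2/(2A)$. Hence $r(t_k)\ne0$, and the unit directions of $r(t)$ and $r(t_k)$ differ by at most
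\[
2\|r(t)-r(t_k)\|/\|r(t)\|\le\sigma/A.
\]
Therefore $r^\top\ddot\xi/\|r\|\le-14\sigma+(2\sigma/A)4A=-6\sigma$. Apply Lemma~\ref{le:layer}(a) with $N=I$ and $\chi=\sigma$.
\end{proof}

\subsection{Saturated Control Design}
Aiming the guide directly at the plant would require the unknown matrix $M$. We therefore place an auxiliary double integrator $y$ between them, with $(y,\dot y)(0)=x_0$. Let
\[
\kappa=\sqrt{\kl/\ku},\quad
\sigma_1=\min\Big\{\sigma,\frac{\eps}{48\ku+8k_d(1+\bar v)}\Big\},
\]
and define the filtered errors
\[
r_1=(\dot q-\dot y)+(q-y),\qquad r_2=(\dot y-\dot z)+(y-z).
\]
At time $t_k$, round $r_2/\|r_2\|$ to some $w_k\in\cW$ within distance $\sigma/A$, using a fixed element if $r_2=0$. Read $a_k(w_0,\dots,w_k)$ from the stored solution of $\mathrm S(\eps)$, and set $\hat\rho_k=\rho_{3\eps/4}(t_k,\|v_k\|)$. On $[t_k,t_{k+1})$, apply
\begin{align}
\tau&=-(\phi_\tau-\eps/2)\,\omega,\qquad\omega=\sat\Big(\frac{r_1}{\kappa\sigma_1}\Big),\label{law}\\
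\ddot y&=[\hat\rho_k]_-\,\omega-[\hat\rho_k]_+\,w_k.\label{aux}
\end{align}
During a surplus, $y$ moves toward the guide and the plant follows $y$. During a deficit, $y$ yields to the plant and the guide follows $y$. The reference and the envelopes are never changed.

\subsection{Feasibility and Stability Analysis}
\begin{theorem}\label{th:main}
Let Assumption~\ref{as:data} hold. The constraints are strictly feasible, in the sense of Definition~\ref{def:feas}, if and only if the following condition is satisfied.

\noindent\textbf{C2:} The program $\mathrm S(\eps)$ is feasible for some $\eps\in(0,\eps_0]$.

\noindent More precisely, for every $\eps\in(0,\eps_0]$:

(a) If $\mathrm S(\eps)$ is feasible, then for every $k_d$ the controller \eqref{law}--\eqref{aux} has margin $\eps/2$ on $\cP(k_d)$. The torque is continuous and all closed-loop signals are bounded.

(b) If some controller has margin $2\eps$ on $\cP(k_d)$, where $k_d\ge(\ku-\kl)/\Delta$, then $\mathrm S(\eps)$ is feasible.
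\end{theorem}

\begin{proof}
The equivalence follows from (a) and (b). In the proof of (a), we use only the following weakened form of \eqref{S1} and \eqref{guide0}. On $[t_k,t_{k+1})$, with $(p_k,v_k)=(z,\dot z)(t_k)$,
\begin{equation}\label{guide}
\begin{gathered}
h(t_k,p_k,v_k)\le-\eps+\sigma,\qquad\|\ddot z\|\le3A,\\
w_k^\top\ddot z\ge-\rho_\eps(t_k,\|v_k\|)-2\sigma.
\end{gathered}
\end{equation}
In particular, $\|v_k\|\le\bar v-1$, and $\|z-p_k\|,\|\dot z-v_k\|\le3A\Delta$ on that interval.

On each sampling interval, the closed loop is a locally Lipschitz Carath\'eodory system. It thus has a unique maximal solution, which depends causally on the plant. Let $[0,t^*]$ be any interval on which this solution exists and
\begin{equation}\label{boot}
\|\dot q-\dot y\|\le3\sigma,\qquad\|\dot y-\dot z\|\le3\sigma.
\end{equation}
For $t\in[t_k,t_{k+1})\cap[0,t^*]$, \eqref{small} gives
\begin{equation}\label{near}
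|t-t_k|+\|\dot q-v_k\|\le7\sigma,\qquad\|\dot q\|\le\bar v.
\end{equation}

\textit{Step 1 (bound on $y-z$):} By \eqref{aux}, $\|\ddot y\|\le A$ and $w_k^\top\ddot y\le-\hat\rho_k$. Using \eqref{guide}, \eqref{gain} and \eqref{small},
\[
w_k^\top(\ddot y-\ddot z)\le-\frac{\eps}{4\ku}+2\sigma\le-14\sigma.
\]
Lemma~\ref{le:aim} yields $\|y-z\|,\|\dot y-\dot z\|\le2\sigma$.

\textit{Step 2 (bound on $q-y$):} Where $\|r_1\|>\kappa\sigma_1$, we have $\omega=r_1/\|r_1\|$. Properties~\ref{pr:M}--\ref{pr:f}, \eqref{split} and \eqref{near} then give
\begin{align*}
&\omega^\top M(\ddot q-\ddot y)\\
&\quad=\omega^\top(\tau-f)-[\hat\rho_k]_-\omega^\top M\omega+[\hat\rho_k]_+\omega^\top Mw_k\\
&\quad\le-c(t,\|\dot q\|)+\eps/2-\kl[\hat\rho_k]_-+\ku[\hat\rho_k]_+\\
&\quad=c(t_k,\|v_k\|)-c(t,\|\dot q\|)-\eps/4\\
&\quad\le7L\sigma-\eps/4\le-\eps/8.
\end{align*}
The matrix $N(t)=M(t,q(t))$ satisfies $\|\dot N\|\le k_d(1+\bar v)$. By the choice of $\sigma_1$, Lemma~\ref{le:layer}(a) applies with $\chi=\sigma_1$. Hence $\|q-y\|,\|\dot q-\dot y\|\le2\sigma$.

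\textit{Step 3 (constraint satisfaction):} By Steps 1 and 2, the limits in \eqref{boot} are never reached and the solution stays bounded. It is therefore global, with
\begin{equation}\label{track}
\|q-z\|\le4\sigma,\qquad\|\dot q-\dot z\|\le4\sigma.
\end{equation}
Consequently,
\[
h(t,q,\dot q)\le-\eps+\sigma+L\Delta+3A\Delta+4\sigma\le-\eps/2.
\]
The torque \eqref{law} is continuous and has norm at most $\phi_\tau-\eps/2$. This proves (a).

\textit{Step 4 (construction of a test plant):} To prove (b), fix a controller with margin $2\eps$ and any sequence $(w_k)$ in $\cW$. We construct, one interval at a time, a curve $z$ starting at $x_0$ and a plant
\begin{equation}\label{test}
m(t)\ddot q+\beta(\|\dot q\|)u_k=\tau,\qquad t\in[t_k,t_{k+1}),
\end{equation}
with scalar $m$ and unit vectors $u_k$. Suppose that both are defined before $t_k$. By causality, the controlled motion on $[0,t_k]$ is the same for all continuations of the plant within $\cP(k_d)$. Put $\xi=q-z$ and $r=\dot\xi+\xi$, and assume inductively that
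\begin{equation}\label{ind}
\|\xi\|,\|\dot\xi\|\le2\sigma\quad\text{on }[0,t_k].
\end{equation}
This is trivial for $k=0$. It gives $h(t_k,p_k,v_k)\le-2\eps+2\sigma$, so \eqref{S1} holds. In particular, $\|v_k\|\le\phi_{\dot q}(t_k)$. Writing $\rho^k=\rho_\eps(t_k,\|v_k\|)$, we obtain $R_k+\rho^k\ge0$.

Take $u_k=r(t_k)/\|r(t_k)\|$, or a fixed unit vector if $r(t_k)=0$. Extend $z$ to $[t_k,t_{k+1}]$ with the acceleration
\[
a_k=R_kw_k+(R_k+\rho^k)u_k.
\]
Then \eqref{S2} holds, $\|a_k\|\le3A$, and $u_k^\top a_k\ge\rho^k$.

The velocity $v_{k+1}$ is now determined. For $j=k,k+1$, put $c_j=c(t_j,\|v_j\|)-\eps$ and
\[
m(t_j)=\begin{cases}\ku,&c_j\ge\eps/4,\\ \kl,&c_j<\eps/4.\end{cases}
\]
Interpolate $m$ linearly. Its slope is at most $(\ku-\kl)/\Delta$ in magnitude, so the plant, frozen after $t_{k+1}$, belongs to $\cP(k_d)$. Its controlled motion satisfies $\|\dot q\|\le\bar v$ and $\|\ddot q\|\le A$.

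\textit{Step 5 (induction step):} On $[t_k,t_{k+1})$, and as long as $\|\dot\xi\|\le3\sigma$,
\begin{align*}
m\,u_k^\top\ddot q&\le c(t,\|\dot q\|)-2\eps\\
&\le c_k-\eps+4L\sigma\le c_k-3\eps/4.
\end{align*}
Also, $|c_{k+1}-c_k|\le L\sigma<\eps/4$. There are three cases.
\begin{itemize}
\item If $c_k<0$, then $m\equiv\kl$ on the interval, and $c_k/m=\rho^k$.
\item If $c_k>\eps/2$, then $m\equiv\ku$, and again $c_k/m=\rho^k$.
\item If $0\le c_k\le\eps/2$, then $m\,u_k^\top\ddot q\le-\eps/4$ and $\rho^k\ge0$.
\end{itemize}
In each case $u_k^\top\ddot q\le\rho^k-\eps/(4\ku)$, so $u_k^\top\ddot\xi\le-16\sigma$. The same estimate was obtained on all earlier intervals. By Lemma~\ref{le:aim}, $\|\dot\xi\|$ cannot reach $3\sigma$, and \eqref{ind} extends to $[0,t_{k+1}]$.

Thus \eqref{S1}--\eqref{S2} hold for all $k$. By construction, $a_k$ depends only on $w_0,\dots,w_k$. These vectors solve $\mathrm S(\eps)$.
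\end{proof}

\begin{remark}
The constants $1/2$ and $2$ do not limit the accuracy of the test. Apply it after lowering every envelope by a constant $\delta\ge0$ smaller than their infima. Feasibility then certifies the margin $\delta+\eps/2$, while infeasibility excludes the margin $\delta+2\eps$ for large $k_d$. Further, $\mathrm S(\eps)$ is jointly convex in $x_0$ and the $a_k$. For a polytope of initial states, it suffices to solve it at the vertices and take convex combinations.
\end{remark}

\begin{remark}\label{rem:isaacs}
For a unit vector $p$ and the uncertainty sets above,
\[
\max_{M,f}\ \min_{\|\tau\|\le\phi_\tau}p^\top M^{-1}(\tau-f)=-\rho_0.
\]
The order matters. Let $n\ge2$, $\kl<\ku$ and $\phi_\tau=\beta$, so that $\rho_0=0$. The vectors $M^{-1}p$ point in several directions, and no single $\tau$ opposes all of them. The reversed value is therefore positive. Theorem~\ref{th:main} shows that strict feasibility is nevertheless governed by $\rho_0$, although \eqref{law}--\eqref{aux} never uses $M$ or $f$.
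\end{remark}

For two common types of torque envelope, the tree of guides can be replaced by one curve.

\begin{theorem}\label{th:single}
Consider the following convex condition, in which $\eps(\cdot)$ is continuous and positive.

\noindent\textbf{C3:} Some curve $z$ with $(z,\dot z)(0)=x_0$ satisfies, for $t\ge0$,
\begin{equation}\label{C3}
\begin{gathered}
h(t,z,\dot z)\le-\eps(t),\\
\ku\|\ddot z\|+\beta(\|\dot z\|)\le\phi_\tau(t)-\eps(t).
\end{gathered}
\end{equation}

(a) Suppose that C3 holds; Assumption~\ref{as:data} is not required. Choose any width $\chi$ with
\begin{equation}\label{width}
\big[3+6\ku+k_d(1+\phi_{\dot q})+3\beta'(\phi_{\dot q})\big]\Lambda\le\eps/2.
\end{equation}
For every plant in $\cP(k_d)$, the feedback
\begin{equation}\label{law2}
\tau=-\Big(\phi_\tau-\frac\eps2\Big)\sat\Big(\frac{\dot q-\dot z+\alpha(q-z)}{\kappa\chi}\Big)
\end{equation}
gives $h(t,q,\dot q)\le-\eps/2$, $\|\tau\|\le\phi_\tau-\eps/2$ and $\|q-z\|,\|\dot q-\dot z\|\le2\Lambda$ for all $t\ge0$.

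(b) Let Assumption~\ref{as:data} hold. Suppose that $\phi_\tau$ is nonincreasing, or that $\inf_t[\phi_\tau-\beta(\phi_{\dot q})]>0$. Then, for each fixed $k_d\ge0$, the class $\cP(k_d)$ has a controller with a positive margin if and only if C3 holds with a constant $\eps$.
\end{theorem}

\begin{proof}
(a) A width satisfying \eqref{width} exists by Lemma~\ref{le:layer}(b). Put $\xi=q-z$ and $r=\dot\xi+\alpha\xi$. As long as $\|\xi\|,\|\dot\xi\|\le3\Lambda$, we have $h(t,q,\dot q)\le-\eps/2$, and hence $\|\dot M\|\le k_d(1+\phi_{\dot q})$. Where, in addition, $\|r\|>\kappa\chi$,
\begin{align*}
\frac{r^\top M\ddot\xi}{\|r\|}&\le-\phi_\tau+\frac\eps2+\beta(\|\dot q\|)+\ku\|\ddot z\|\\
&\le-\frac\eps2+3\beta'(\phi_{\dot q})\Lambda.
\end{align*}
By \eqref{width}, Lemma~\ref{le:layer}(a) improves $3\Lambda$ to $2\Lambda$. The solution is thus global and has the stated properties.

(b) Sufficiency follows from (a). For necessity, take a controller with margin $\eps$ and put $\bar\tau=\phi_\tau-\eps$. Under the second hypothesis, first reduce $\eps$ so that $\beta(\phi_{\dot q})\le\bar\tau$. For each measurable unit vector function $w(t)$, let $q_w$ be the controlled motion of
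\begin{equation}\label{Pw}
\ku\ddot q+\beta(\|\dot q\|)w(t)=\tau.
\end{equation}
This plant belongs to $\cP(0)\subset\cP(k_d)$.

\textit{Step 1 (no deficit occurs):} We claim that $\beta(\|\dot q_w\|)\le\bar\tau$. Only nonincreasing $\phi_\tau$ needs an argument. Suppose that $\delta=\beta(\|\dot q_w(t')\|)-\bar\tau(t')>0$. Choose a unit vector $u$ with $u^\top\dot q_w(t')=\|\dot q_w(t')\|$, and replace $w$ by $-u$ from time $t'$ on. By causality, the state at $t'$ is unchanged. Afterwards, $s=u^\top\dot q$ satisfies
\[
\ku\dot s\ge\beta(|s|)-\bar\tau(t').
\]
Scalar comparison gives $s(t)\ge s(t')+\delta(t-t')/\ku$. This contradicts the bounded velocity envelope.

\textit{Step 2 (finite horizon):} Fix $T>0$. For $a\in L^2([0,T];\R^n)$, let $z$ solve $\ddot z=a$ from $x_0$. Let $\mathcal A$ be the set of those $a$ for which
\[
h(t,z,\dot z)\le-\eps,\quad\beta(\|\dot z\|)\le\bar\tau,\quad\ku\|a\|\le2\bar\tau
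\]
on $[0,T]$. This set is closed, bounded and convex, hence weakly compact. By Step 1, it contains every $\ddot q_w$. Let $\mathcal B$ be the convex set of $L^2$ pairs $(\psi,\lambda)$ with $\|\psi(t)\|\le\lambda(t)\le1$, and define
\[
J(a;\psi,\lambda)=\int_0^T\Big[\ku\psi^\top a+\lambda\big(\beta(\|\dot z\|)-\bar\tau\big)\Big]dt.
\]
Given $(\psi,\lambda)$, take $w=\psi/\|\psi\|$, with a fixed unit vector where $\psi=0$. For $a=\ddot q_w$, equation \eqref{Pw} bounds the integrand by
\[
(\lambda-\|\psi\|)\big(\beta(\|\dot q_w\|)-\bar\tau\big)\le0.
\]
Hence $\sup_{\mathcal B}\min_{\mathcal A}J\le0$.

Sion's theorem \cite{sion} allows the minimum and supremum to be exchanged when both sets are convex, $\mathcal A$ is compact, and $J$ is convex and lower semicontinuous on $\mathcal A$ and concave and upper semicontinuous on $\mathcal B$. Here $J$ is convex and norm continuous in $a$, hence weakly lower semicontinuous. It is linear and continuous in $(\psi,\lambda)$. Some $a\in\mathcal A$ therefore satisfies
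\[
0\ge\sup_{\mathcal B}J=\int_0^T\big[\ku\|a\|+\beta(\|\dot z\|)-\bar\tau\big]_+dt,
\]
which gives \eqref{C3} on $[0,T]$.

\textit{Step 3 (infinite horizon):} The accelerations obtained for $T=1,2,\dots$ are uniformly bounded. A diagonal subsequence converges weakly in $L^2$ on every bounded interval. On each such interval, \eqref{C3} defines a closed convex set of accelerations, so the limit satisfies it as well.
\end{proof}

The program $\mathrm S(\eps)$ has infinitely many levels. The next result truncates it.

\begin{coro}[Finite test and convergence]\label{co:finite}
Let Assumption~\ref{as:data} hold and $\eps\in(0,\eps_0]$. Suppose that, from some sampling instant $T_0$ on,
\begin{equation}\label{ref}
\begin{gathered}
h(t,q_d,\dot q_d)\le-2\eps,\\
\ku\|\ddot q_d\|+\beta(\|\dot q_d\|)\le\phi_\tau-2\eps.
\end{gathered}
\end{equation}
Put $B=2(\bar v+\sup\phi_q)$ and
\[
\varsigma=\frac{\sigma}{B(5+L/\kl)},\qquad T_1=T_0+\frac{\pi}{2\varsigma}.
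\]
If the part of $\mathrm S(\eps)$ with $t_k\le T_1$ is feasible, then every $\cP(k_d)$ has an optimization-free controller with margin $\eps/2$ under which $e,\dot e\to0$ exponentially.
\end{coro}

\begin{proof}
Let $t\in[t_k,t_{k+1})$ with $t_k\ge T_0$. By \eqref{ref}, $\|\ddot q_d\|\le A-1$, and then \eqref{small} gives
\[
\ku\|\ddot q_d(t)\|\le c(t_k,\|\dot q_d(t_k)\|)-\eps.
\]
So, after $T_0$, the curve $q_d$ satisfies \eqref{S1} and \eqref{guide0} for any $w_k$.

Let $\mu=0$ before $T_0$ and $\mu=\sin^2(\varsigma(t-T_0))$ on $[T_0,T_1]$. Then $|\dot\mu|\le\varsigma$ and $|\ddot\mu|\le2\varsigma^2$. Define $\tilde z=(1-\mu)z+\mu q_d$, and note that $\|z-q_d\|,\|\dot z-\dot q_d\|\le B$ on $[T_0,T_1]$. Compare $\tilde z$ with the combination of $z$ and $q_d$ whose weight is frozen at $\mu(t_k)$. Their positions agree at $t_k$, and their velocities there differ by at most $B\varsigma$. On $[t_k,t_{k+1})$, their accelerations differ by at most
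\[
4A\Delta\varsigma+2B\varsigma+2B\varsigma^2\le5B\varsigma.
\]
The functions $h$ and $-\rho_\eps$ are convex in the state, and $\rho_\eps$ is $(L/\kl)$-Lipschitz in the speed. Since $(5+L/\kl)B\varsigma=\sigma$, the curve $\tilde z$ satisfies \eqref{guide} up to $T_1$.

Use $\tilde z$ in place of $z$ when forming $r_2$ and $\hat\rho_k$. Steps 1--3 of Theorem~\ref{th:main} give margin $\eps/2$ on $[0,T_1]$. By \eqref{track}, $\|e(T_1)\|,\|\dot e(T_1)\|\le4\sigma$.

Now let $\ddot\zeta+2\dot\zeta+\zeta=0$ with $(\zeta,\dot\zeta)(T_1)=(e,\dot e)(T_1)$. With $s=t-T_1$,
\[
\|\zeta\|,\|\dot\zeta\|\le4\sigma(1+2s)\exp(-s)\le8\sigma,\quad\|\ddot\zeta\|\le24\sigma.
\]
Adding $\zeta$ to $q_d$ raises each left side of \eqref{ref} by at most $32L\sigma=\eps/2$. Thus $q_d+\zeta$ satisfies \eqref{C3} from time $T_1$. Switch to \eqref{law2} with this curve and a width that also satisfies $\Lambda\le\exp(-t)$. Theorem~\ref{th:single}(a), started at $T_1$, completes the proof.
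\end{proof}

Algorithm~\ref{alg} collects the resulting offline procedure. Both of its outcomes carry a guarantee.

\begin{algorithm}[t]
\caption{Two-Sided Feasibility Check}\label{alg}
\textbf{Input:} $x_0$, $q_d$, the envelopes, $\kl$, $\ku$, $\beta$, and $\eps\in(0,\eps_0]$ and $T_0$ satisfying \eqref{ref}.
\begin{algorithmic}[1]
\State Compute \eqref{const}, $\cW$ and $T_1$.
\State Solve \eqref{nodes}--\eqref{S2} for $t_k\le T_1$.
\If{a solution exists}
\State \Return margin $\eps/2$ is attainable for every $k_d$
\Else
\State \Return no controller has margin $2\eps$ on $\cP(k_d)$ for $k_d\ge(\ku-\kl)/\Delta$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{remark}
If $R_k=0$, the letter $w_k$ does not occur in \eqref{S2} and can be frozen. The tree therefore branches only where a deficit is possible, but its size is exponential in the number of such steps. The feedback gain grows as $\eps$ decreases. In Corollary~\ref{co:finite} it is unbounded in time, although the torque is bounded, and the torque may jump at $T_1$. All statements assume exact state measurements.
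\end{remark}

\section{Closed-Form Tests for Time-Varying Constraints}
One particular choice of the curve in C3 gives a pointwise test of the same type as C1.

\begin{coro}[Pointwise test]\label{co:c1}
As in \cite{gb}, let $\phi_{q_d},\phi_{\dot q_d},\phi_{\ddot q_d}$ be continuous bounds on $\|q_d\|,\|\dot q_d\|,\|\ddot q_d\|$, and let $\phi_e=\phi_q-\phi_{q_d}\in C^1$ and $\phi_{\dot e}=\phi_{\dot q}-\phi_{\dot q_d}$. Let the constant $\alpha_0>0$ and $\phi_r\in C^1$ satisfy
\begin{equation}\label{phir}
0<\phi_r<\min\{\dot\phi_e+\alpha_0\phi_e,\ \phi_{\dot e}-\alpha_0\phi_e\}.
\end{equation}
Assume that $\|e(0)\|<\phi_e(0)$ and $\|r_0\|<\phi_r(0)$, where $r_0=\dot e(0)+\alpha_0e(0)$. Put $b=\phi_r+\alpha_0\phi_e$. Then C3 holds provided that, for all $t\ge0$,
\begin{equation}\label{point}
\phi_\tau>\ku\big(\phi_{\ddot q_d}+|\dot\phi_r|+\alpha_0b\big)+\beta(\phi_{\dot q_d}+b).
\end{equation}
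\end{coro}

\begin{proof}
Take $z=q_d+\zeta$, where $\zeta(0)=e(0)$ and
\[
\dot\zeta=-\alpha_0\zeta+r_0\,\phi_r(t)/\phi_r(0).
\]
Variation of constants and \eqref{phir} give $\|\zeta\|<\phi_e$. Hence $\|\dot\zeta\|\le b<\phi_{\dot e}$ and $\|\ddot\zeta\|\le|\dot\phi_r|+\alpha_0b$. In particular, $h(t,z,\dot z)<0$. Let $\eps(t)$ be the smaller of $-h(t,z,\dot z)$ and the gap in \eqref{point}.
\end{proof}

\begin{remark}[Comparison with C1]\label{rem:c1}
Two points in the statement of C1 need interpretation. First, C1 multiplies the force bounds by a bound $\bar\theta$ on the parameter norm. Rescaling the regressor makes $\bar\theta$ arbitrarily small without changing the plant, so we read C1 with $\bar\theta\ge1$. Second, the printed condition contains $\ku|\dot\phi_r|\phi_r$, whereas the estimate from which it is derived gives $\ku|\dot\phi_r|$; we use the latter. The weakest instance of C1, with $\bar\theta=1$ and a scalar feedback gain, is then
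\begin{align}
\phi_\tau>{}&\ku\big(\phi_{\ddot q_d}+|\dot\phi_r|+2\alpha_0\phi_r+\alpha_0^2\phi_e(0)\big)+k_0\nonumber\\
&+k_{f_2}(D+2\phi_r)+k_v(D^2+5D\phi_r+6\phi_r^2),\label{C1}
\end{align}
where $D=\alpha_0\phi_e(0)+\phi_{\dot q_d}$. If $\phi_e\le\phi_e(0)$, as for all performance functions in \cite{gb}, then \eqref{C1} implies \eqref{point} term by term. The torque envelopes designed there are nonincreasing, so Theorem~\ref{th:single}(b) applies to them whenever Assumption~\ref{as:data} holds.
\end{remark}

For braking with a recovering actuator, C2 reduces to one scalar differential equation. This extends the stopping-distance calculation of \cite[Proposition~3]{dong} to matrix inertia, speed-dependent forces and an initial torque deficit.

\begin{coro}[Exact braking test]\label{co:brake}
Let Assumption~\ref{as:data} hold with $q_d=0$, $\phi_e=\phi_q$ and $\phi_{\dot e}=\phi_{\dot q}$. Let $\phi_q$ and $\phi_\tau$ be nondecreasing. Let $x_0=(\ell_0u,\nu_0u)$ with $\|u\|=1$, $\ell_0\ge0$ and $\nu_0>0$. Define
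\begin{equation}\label{ode}
\dot\nu=-\rho_0(t,\nu),\quad\dot\ell=\nu,\quad(\ell,\nu)(0)=(\ell_0,\nu_0).
\end{equation}
The constraints are strictly feasible if and only if $\nu$ has a first zero $t_*<\infty$, and $\nu<\phi_{\dot q}$ and $\ell<\phi_q$ on $[0,t_*]$.
\end{coro}

\begin{proof}
\textit{Step 1 (necessity):} Let $\eps$ be as in Definition~\ref{def:feas}. Let $[0,T]$ be any interval on which $\nu$ exists and is nonnegative. Put $m_*=\ku$ where $c(t,\nu)\ge0$, and $m_*=\kl$ elsewhere, so that $m_*\dot\nu=-c(t,\nu)$. Choose Lipschitz functions $m_j$ with values in $[\kl,\ku]$ that converge to $m_*$ in $L^1(0,T)$.

Each plant $m_j\ddot q-\beta(\|\dot q\|)u=\tau$ has a motion with margin $\eps$. Along it, $s_j=u^\top\dot q$ satisfies $\dot s_j\ge(\eps-c(t,|s_j|))/m_j$. The $s_j$ are uniformly bounded and $A$-Lipschitz, so a subsequence converges uniformly to some $s$. Passing to the limit in integral form gives $\dot s\ge(\eps-c(t,|s|))/m_*$, and also
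\[
s\le\phi_{\dot q}-\eps,\qquad\ell_0+\int_0^ts\le\phi_q-\eps.
\]
Comparison gives $s\ge\nu$, and then $\dot s-\dot\nu\ge\eps/\ku$. This proves both strict inequalities on $[0,T]$, and it bounds $T$ by $\ku\bar v/\eps$. Since $\nu$ cannot blow up, it reaches zero in finite time.

\textit{Step 2 (sufficiency):} We have $\rho_0(t_*,0)>0$. Otherwise, monotonicity of $\phi_\tau$ would give $\dot\nu\ge0$ on $[0,t_*]$. After $t_*$, extend $\nu$ by zero and $\ell$ by a constant. Consider the recursion
\begin{align*}
\nu_{k+1}&=[\nu_k-\Delta\rho_\eps(t_k,\nu_k)]_+,\\
\ell_{k+1}&=\ell_k+\Delta(\nu_k+\nu_{k+1})/2.
\end{align*}
As $\eps\to0$, this Euler scheme converges to \eqref{ode} on $[0,t_*]$. For some $\delta>0$, we have $\rho_\eps(t,s)\ge\delta$ whenever $t\ge t_*-\delta$ and $s,\eps\le\delta$. Hence $\nu_k$ reaches zero at time $t_*+o(1)$ and remains there, and the convergence is uniform in $k$. Since $\phi_q$ is nondecreasing and $\inf\phi_{\dot q}>0$, small $\eps$ gives $\nu_k\le\phi_{\dot q}(t_k)-\eps$ and $\ell_k\le\phi_q(t_k)-\eps$ for all $k$.

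To solve $\mathrm S(\eps)$, obtain $v_{k+1}$ by moving $v_k+\Delta R_kw_k$ toward the origin by the distance $\Delta(R_k+\rho_\eps(t_k,\|v_k\|))$, stopping if the origin is reached. If $\|v_k\|\le\nu_k$, this distance is nonnegative, \eqref{S2} holds, and
\[
\|v_{k+1}\|\le\big[\|v_k\|-\Delta\rho_\eps(t_k,\|v_k\|)\big]_+\le\nu_{k+1}.
\]
By induction, $\|v_k\|\le\nu_k$ and $\|p_k\|\le\ell_k$, which gives \eqref{S1}. Theorem~\ref{th:main} applies.
\end{proof}

\section{Analytical Examples}
Both examples use Corollary~\ref{co:brake}, with arbitrary $n$, constant state envelopes, $q(0)=0$ and $\beta\equiv k_0$.

\smallskip
\noindent\textbf{Constant torque limit.} The constraints are strictly feasible exactly when
\[
\nu_0<\phi_{\dot q},\qquad\phi_\tau>k_0+\frac{\ku\nu_0^2}{2\phi_q}.
\]
The worst plant is a constant mass under a constant force, which also belongs to the class of \cite{gb}.

With constant error envelopes, the hypotheses of \cite{gb} require $\nu_0<\phi_r(0)$ together with \eqref{phir}. This forces $\nu_0<\phi_{\dot q}/2$ and $\alpha_0>\nu_0/\phi_e$. Condition \eqref{C1} then requires $\phi_\tau>k_0+3\ku\nu_0^2/\phi_q$. It thus asks for at least six times the necessary torque above $k_0$. For $\nu_0\in[\phi_{\dot q}/2,\phi_{\dot q})$, it certifies no torque level at all.

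\smallskip
\noindent\textbf{Recovering actuator.} Let $\kl=1$, $\ku=2$, $k_0=3$, $\nu_0=1$ and $\phi_\tau(t)=\min\{1+2t,7\}$. The load may initially be three times the available torque, so \eqref{C1} and C3 both fail. Equation \eqref{ode} gives
\[
\nu(t)=\begin{cases}1+2t-t^2,&0\le t\le1,\\2-(t-1)^2/2,&1\le t\le3.\end{cases}
\]
Hence $\max\nu=2$ and $\ell(3)=5/3+8/3$. The constraints are strictly feasible if and only if
\[
\phi_{\dot q}>2\quad\text{and}\quad\phi_q>13/3.
\]
The limiting plant is light while the load prevails and heavy while the actuator prevails. This threshold therefore relies on the uniformity in $k_d$ in Definition~\ref{def:feas}.

\section{Conclusion}
For E--L systems described by norm bounds, with bounded Lipschitz envelopes, strict feasibility of time-varying state and input constraints is equivalent to a convex condition. The uncertainty enters this condition through one scalar function, and every solution yields a model-free saturated controller. The test is finite when the reference is eventually admissible with a margin, and it needs only one curve when the torque envelope is nonincreasing. The results do not settle constraints that can be met only with zero margin. They also leave open the exact condition for a fixed small inertia rate when the actuator recovers from a deficit.

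\end{document}
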